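# Equivalence-Invariant Approaches to Preferences as Exceptions Are PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferences on rules are often meant as a readable substitute for hand-written exceptions. Šimko set the goal of a purely declarative semantics that has this reading and satisfies Brewka and Eiter's Principle I. We formalize declarativeness and the exception reading for programs in which a user's rules are preferred over a developer's rules. Principle IV allows the developer's rules to be replaced by rules that are strongly equivalent relative to the user's atoms. Principle V allows the least preferred user's rule to be replaced by its hand-encoding, provided that its conflicts are direct and a stratification condition holds.

We consider all semantics for finite propositional programs that select among the answer sets, and select all of them when there are no preferences. Any two of Principles I, IV and V can be satisfied, but not all three. Our main result is that deciding the existence of a preferred answer set is PSPACE-hard for *every* semantics satisfying Principles IV and V. The bound is tight. We give a PSPACE-complete semantics that satisfies both principles, agrees with the answer set semantics on stratified programs, and is in NP when preference chains have bounded length.

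## 1 Introduction

Preferences on rules let us state exceptions without editing the rules. Suppose that a developer of a car recommender has written $d_1$ and $d_2$, and a user adds a rule $u$ that is preferred over both.

$$
\begin{array}{ll}
d_1: & hide \leftarrow \mathit{not}\ recommend\\
d_2: & hide \leftarrow sold\\
u: & recommend \leftarrow safe,\ \mathit{not}\ hide
\end{array}
$$

The rules $u$ and $d_1$ defeat each other, and the preference says that $u$ wins. The rule $d_2$ is not in conflict with $u$, so it may still defeat $u$. Without preferences, we would get the same effect by replacing $u$ with

$$recommend \leftarrow safe,\ \mathit{not}\ e \qquad\qquad e \leftarrow sold$$

for a new atom $e$. The developer may also rewrite $d_1$ and $d_2$ into any equivalent form. The user does not know these rules and should not notice the change.

The semantics of Brewka and Eiter (1999), Wang, Zhou and Lin (2000), and Delgrande, Schaub and Tompits (2003) read preferences as an order of rule application. They satisfy Principle I, which says that an answer set is not preferred if we obtain another one by exchanging one generating rule for a better rule.

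Šimko (2014) argued that an order of application is foreign to a declarative language, and unsuitable when all the user's rules are automatically preferred over the developer's. He sought a purely declarative semantics that treats preferences as exceptions and satisfies Principle I. Starting from his reference semantics $\mathcal{PAS}_D$ for direct conflicts, he gave two semantics for general conflicts. The existence of a preferred answer set is NP-complete for $\mathcal{PAS}_{GNO}$, and he placed it in $\Sigma_3^P$ for $\mathcal{PAS}_G$.

Our goal is to find out what *any* approach with these aims can achieve. We turn the two observations about the example into principles. Principle IV permits equivalent rewriting of the developer's rules, and Principle V permits hand-encoding. The formalization is ours. In particular, Principle IV asks for more than the absence of an explicit order of application. We obtain three results.

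- No semantics satisfies Principles I, IV and V, although each two of them are compatible (Theorem 1).
- Every semantics that satisfies Principles IV and V is PSPACE-hard, already when the user's rules are linearly ordered (Theorem 2). Unless $\mathrm{NP}=\mathrm{PSPACE}$, none has a polynomial-time transformation to programs without preferences.
- One such semantics is in PSPACE, and in NP for preference chains of bounded length (Theorem 3). The latter case includes Šimko's scenario with two levels of rules.

Neither principle is expensive alone. The answer set semantics satisfies Principle IV, $\mathcal{PAS}_D$ satisfies Principle V, and both are in NP. Together, the principles force a semantics to solve a game whose moves are made in the order of preference.

Sections 2 and 3 give the preliminaries and the principles. Sections 4–6 prove the three theorems. We then discuss existing approaches and return to Šimko's motivating example.

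## 2 Preliminaries

### Syntax

A *rule* $r$ has the form $a_0\leftarrow a_1,\dots,a_m,\mathit{not}\ a_{m+1},\dots,\mathit{not}\ a_n$, where the $a_i$ are atoms. We write $head(r)=a_0$, $body^+(r)=\{a_1,\dots,a_m\}$ and $body^-(r)=\{a_{m+1},\dots,a_n\}$. A *program* is a finite set of named rules, and a rule keeps its name when we modify it. We do not use strong negation, so our negative results also hold for languages that have it.

A rule $p$ *defeats* $r$ iff $head(p)\in body^-(r)$. A set of rules defeats $r$ iff one of its members does. Two rules that defeat each other are *directly conflicting*.

The *dependency graph* has an edge from the head of each rule to each atom of its body. The edge is negative if the atom is in the negative body. An atom *depends on* every atom reachable from it, including itself. A program is *acyclic* iff the graph has no cycle, and *stratified* iff no cycle contains a negative edge.

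A *program with preferences* is a pair $\mathcal P=(P,<)$, where $<$ is a strict partial order on $P$. We read $p<r$ as "$r$ is preferred over $p$".

### Answer Set Semantics

Let $S$ be a set of atoms. The body of $r$ *holds* in $S$ iff $body^+(r)\subseteq S$ and $body^-(r)\cap S=\emptyset$. The set of such rules of $P$ is $G_S(P)$. A rule $r$ is *blocked* in $S$ iff $body^+(r)\subseteq S$ and $body^-(r)\cap S\neq\emptyset$.

The *reduct* $P^S$ is obtained by deleting the rules whose negative body meets $S$ and erasing the other negative bodies. We call its members *clauses*. The set $S$ is an *answer set*, written $S\in\mathcal{AS}(P)$, iff it is the least model of $P^S$.

For a set of rules $R$, let $\mathcal Q(R)$ be the least $X\subseteq R$ that contains every $r\in R$ with $body^+(r)\subseteq head(X)$. We use four standard facts.

- **(F1)** If $S\in\mathcal{AS}(P)$ and $R=G_S(P)$, then $S=head(R)$ and $\mathcal Q(R)=R$.
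- **(F2)** Adding or deleting clauses whose bodies are not contained in $S$ does not affect whether $S$ is the least model.
- **(F3)** A stratified program has exactly one answer set (Gelfond and Lifschitz 1988).
- **(F4)** Let $N$ be a set of atoms closed under dependency in $P$. If $S\in\mathcal{AS}(P)$, then $S\cap N$ is an answer set of the rules with heads in $N$ (Lifschitz and Turner 1994).

### Preferred Answer Sets

**Definition 1 (Semantics).** A *semantics* is any function $\Phi$ on programs with preferences such that $\Phi(P,<)\subseteq\mathcal{AS}(P)$ and $\Phi(P,\emptyset)=\mathcal{AS}(P)$.

We recall two of Šimko's semantics. A rule $r$ *directly overrides* $p$ iff they are directly conflicting and $p<r$. For $R\subseteq P$, let $T_r^R=\mathcal Q(\{p\in R: p\not<r\})$. Let $S\in\mathcal{AS}(P)$ and $R=G_S(P)$. Then:

- $S\in\mathcal{PAS}_D(\mathcal P)$ iff every blocked rule $r$ is defeated by a rule of $R$ that $r$ does not directly override.
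- $S\in\mathcal{PAS}_{GNO}(\mathcal P)$ iff every blocked rule $r$ is defeated by $T_r^R$.

The original definitions remove from $P$ the rules defeated in the stated way, and require that $\mathcal Q$ of the remainder equal $R$. This happens exactly when all the blocked rules are removed, so the formulations agree.

## 3 Principles

**Principle I (Brewka and Eiter 1999).** Let $S_1,S_2\in\mathcal{AS}(P)$ with $G_{S_1}(P)=R\cup\{r_1\}$ and $G_{S_2}(P)=R\cup\{r_2\}$, where $r_1,r_2\notin R$. If $r_2<r_1$, then $S_2\notin\Phi(P,<)$.

**Lemma 1.** *Under the hypotheses of Principle I, $r_1$ is blocked in $S_2$, the only rule of $G_{S_2}(P)$ that defeats it is $r_2$, and $r_1$ defeats $r_2$.*

*Proof.* By (F1), the positive body of $r_1$ is derived by other rules of $G_{S_1}(P)$. So $body^+(r_1)\subseteq head(R)\subseteq S_2$. As $r_1\notin G_{S_2}(P)$, it is blocked. No rule of $R$ defeats $r_1$, because $head(R)\subseteq S_1$. Hence $r_2$ does. Symmetrically, $r_1$ defeats $r_2$. ∎

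The numbers II and III are used in Šimko (2014) for principles that he rejects, and we do not assume them. Our two principles concern only programs of the following kind.

**Definition 2 (Layered program).** A *layered program* $\langle L,U\rangle$ consists of a nonempty program $L$ and a disjoint, partially ordered program $U$. Every rule of $U$ is preferred over every rule of $L$, and there are no preferences inside $L$. Its *skeleton* is $L\cup U$ with the negative bodies of the rules of $U$ erased.

We think of $L$ as the developer's rules and of $U$ as the user's rules.

### Equivalent Rewriting

For a set of atoms $A$, write $L\equiv_A L'$ iff $\mathcal{AS}(L\cup W)=\mathcal{AS}(L'\cup W)$ for every program $W$ over $A$. This is strong equivalence (Lifschitz, Pearce and Valverde 2001) relativized to $A$ (Woltran 2004). The answer sets must agree on all atoms, including those outside $A$.

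**Principle IV.** Let $\langle L,U\rangle$ and $\langle L',U\rangle$ be layered programs with the same order on $U$, and let $A$ be the set of atoms of $U$. If $L\equiv_A L'$, then $\Phi\langle L,U\rangle=\Phi\langle L',U\rangle$.

To prove $L\equiv_A L'$, we will take any answer set $S$ of $L\cup W$ or of $L'\cup W$ and compare the two reducts. If they have the same clauses, up to those covered by (F2), then $S$ is an answer set of both programs.

**Example 1.** Let $U=\{a\leftarrow\mathit{not}\ y\}$ and

$$L=\{z\leftarrow \mathit{not}\ a,\quad c\leftarrow\mathit{not}\ z,\quad y\leftarrow\mathit{not}\ c\}.$$

Let $L'$ have $y\leftarrow\mathit{not}\ a$ in place of the last rule. Whatever rules over $\{a,y\}$ we add to either program, an answer set contains $c$ iff it contains $a$. Hence $L\equiv_{\{a,y\}}L'$. Principle IV requires the indirect conflict in $\langle L,U\rangle$ to be resolved like the direct one in $\langle L',U\rangle$. The semantics $\mathcal{PAS}_D$ fails this test, as it rejects $\{y,z\}$ only in the second program.

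### Hand-Encoding of Exceptions

**Definition 3 (Hand-encoding).** Let $\mathcal P=\langle L,U\rangle$, and let

$$u:\ a\leftarrow B,\ \mathit{not}\ y$$

be a rule of $U$, where $B$ is a set of atoms. Let $O$ be the set of rules of $L$ that have head $y$ and are not directly conflicting with $u$. The rule $u$ is *encodable* iff

1. every other rule of $U$ is preferred over $u$, and no rule of $U$ has head $y$,
2. the skeleton is stratified, and
3. no body atom of a rule of $O$ depends on $a$ in the skeleton.

For a new atom $e$, the *hand-encoding* is

$$H(\mathcal P)=\big\langle\, L\cup\{a\leftarrow B,\mathit{not}\ e\}\cup\{e\leftarrow body(o):o\in O\},\ \ U\setminus\{u\}\,\big\rangle .$$

The conditions describe a situation without doubtful cases. Each rule that defeats $u$ either is directly overridden by $u$, or can be influenced by $u$ only through the negative body of a rule preferred over $u$. Every rule that was preferred over $u$ is preferred over its encoding.

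**Principle V.** If $\mathcal P$ has an encodable rule, then $\Phi(\mathcal P)=\{S\setminus\{e\}: S\in\Phi(H(\mathcal P))\}$.

For a set $S$ with $e\notin S$, let $S^+=S\cup\{e\}$ if the body of some rule of $O$ holds in $S$, and $S^+=S$ otherwise. We say that $u$ is *wrongly blocked* in $S$ iff it is blocked and $e\notin S^+$.

**Lemma 2.** *The answer sets of $H(\mathcal P)$ are the sets $S^+$ such that $S\in\mathcal{AS}(L\cup U)$ and $u$ is not wrongly blocked in $S$.*

*Proof.* By (F1), every answer set of $H(\mathcal P)$ has the form $S^+$. Let $Z=((L\cup U)\setminus\{u\})^S$. Since $e$ occurs in no positive body, we have:

- $S\in\mathcal{AS}(L\cup U)$ iff $S$ is the least model of $Z$, with $a\leftarrow B$ added when $y\notin S$.
- $S^+$ is an answer set of $H(\mathcal P)$ iff $S$ is the least model of $Z$, with $a\leftarrow B$ added when $e\notin S^+$.

Suppose that at least one of these conditions is true. By (F1), $y\in S$ iff the body of a rule with head $y$ holds in $S$. If $e\in S^+$ or $y\notin S$, the conditions therefore coincide, and $u$ is not wrongly blocked.

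Otherwise $y\in S$ and $e\notin S^+$. Then the body of a rule directly conflicting with $u$ holds, so $a\notin S$. If $B\not\subseteq S$, both conditions are true by (F2), and $u$ is not blocked. If $B\subseteq S$, then $u$ is wrongly blocked, and the second condition fails because $S$ violates $a\leftarrow B$. ∎

Principle V is already a property of the reference semantics for direct conflicts.

**Proposition 1.** *$\mathcal{PAS}_D$ satisfies Principles I and V.*

*Proof.* Principle I follows from Lemma 1. For Principle V, let $S\in\mathcal{AS}(L\cup U)$. The condition that $\mathcal{PAS}_D$ puts on $u$ says that $u$ is not wrongly blocked. The condition on a rule of the lower layer is always true.

Let $u$ not be wrongly blocked, and let $r\in U\setminus\{u\}$. The rule $r$ is blocked in $S$ iff it is blocked in $S^+$. By the case analysis in Lemma 2, the body of $u$ holds in $S$ iff the body of $a\leftarrow B,\mathit{not}\ e$ holds in $S^+$. The rule $r$ directly overrides neither of these rules, since $head(r)\notin\{y,e\}$. Its other defeaters are the same in both programs. So the conditions on $r$ agree, and Lemma 2 gives the claim. ∎

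## 4 Incompatibility of the Principles

**Theorem 1.** *No semantics satisfies Principles I, IV and V. Each two of them are satisfied by some semantics.*

*Proof.* Suppose that $\Phi$ satisfies all three. Consider the layered program $\mathcal P$ given by

$$
\begin{array}{llll}
U: & r_1:\ p\leftarrow\mathit{not}\ q \quad & u:\ a\leftarrow p,\mathit{not}\ y \quad & (u<r_1)\\
L: & r_2:\ q\leftarrow\mathit{not}\ p & r_3:\ y\leftarrow\mathit{not}\ a & r_4:\ q\leftarrow\mathit{not}\ y
\end{array}
$$

The answer set $\{p,y\}$ is generated by $\{r_1,r_3\}$, and the answer set $\{q,y\}$ by $\{r_2,r_3\}$. Principle I gives $\{q,y\}\notin\Phi(\mathcal P)$.

The skeleton is acyclic, and $u$ is encodable with $O=\emptyset$. The hand-encoding is $\langle L_1,\{r_1\}\rangle$, where $L_1=L\cup\{a\leftarrow p,\mathit{not}\ e\}$.

Let $L_2$ be $L_1$ with $r_2$ and $r_4$ replaced by the fact $q\leftarrow$. Let $W$ be a program over $\{p,q\}$, and let $S$ be an answer set of $L_1\cup W$ or $L_2\cup W$. By (F1), $e\notin S$, so $a\in S$ iff $p\in S$, and so $y\in S$ iff $p\notin S$. Thus one of $r_2,r_4$ contributes the fact $q$ to $L_1^S$, and the two reducts have the same clauses. Hence $L_1\equiv_{\{p,q\}}L_2$.

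In $\langle L_2,\{r_1\}\rangle$, the rule $r_1$ is encodable with $O=\{q\leftarrow\}$. The hand-encoding is $L_2\cup\{p\leftarrow\mathit{not}\ e',\ \ e'\leftarrow\}$. It has no preferences, and its answer set is $\{q,y,e'\}$. Going back by Principles V, IV and V, we obtain $\{q,y\}\in\Phi(\mathcal P)$, a contradiction.

Principles I and V are compatible by Proposition 1. Principles IV and V are compatible by Section 6. For Principles I and IV, reject an answer set iff the body of some non-minimal rule fails in it but holds in another answer set. This semantics satisfies Principle I. On a layered program it depends only on $U$ and $\mathcal{AS}(L\cup U)$, so it satisfies Principle IV. ∎

In this proof, Principle I rejects $\{q,y\}$ in favour of an answer set that disappears once the exception for $u$ is written out. One may therefore be willing to give up Principle I. The next section shows what the other two principles still cost.

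## 5 A Lower Bound for All Approaches

**Theorem 2.** *From a closed prenex quantified Boolean formula $\Psi$ one can compute in polynomial time a layered program $\mathcal P_\Psi$, with linearly ordered user's rules, and a set $S_\Psi$ with the following property. For every semantics $\Phi$ satisfying Principles IV and V,*

$$\Phi(\mathcal P_\Psi)=\begin{cases}\{S_\Psi\}&\text{if }\Psi\text{ is true,}\\ \emptyset&\text{otherwise.}\end{cases}$$

*Hence, for every such semantics, it is PSPACE-hard to decide whether a preferred answer set exists, and also whether a given set is a preferred answer set.*

The idea is to eliminate the user's rules, starting from the least preferred one. Principle IV makes the rule encodable, and Principle V moves it to the lower layer. The intermediate programs are exponentially large, but the reduction does not construct them.

*Proof.* Truth of quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer 1973). Let $\Psi$ have the variables $x_1,\dots,x_n$, quantified in this order, and the matrix $\varphi$. We may assume that $x_1$ is universal and that $\varphi$ is true whenever $x_1=0$. To achieve this, add a new outermost universal variable $x_1$ and use the matrix $\neg x_1\vee\varphi$.

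**The program.** Take a circuit of NAND gates with inputs $a_1,\dots,a_n$, which stand for $x_1,\dots,x_n$. Let it contain distinct gates $t$, $f$ and $\bar a_1,\dots,\bar a_n$. The gate $t$ computes $\varphi$, the gate $f$ computes $\neg\varphi$, and $\bar a_i$ is the NAND of $a_i$ with itself.

For each gate $g$ and each input $h$ of $g$, the program $K$ contains the rule $g\leftarrow\mathit{not}\ h$. Put $w_i=t$ if $x_i$ is existential, and $w_i=f$ if it is universal. With new atoms $a_0,y_0,\dots,y_n$, let

$$L_n=K\cup\{\,y_i\leftarrow\mathit{not}\ a_i,\ \ y_i\leftarrow\mathit{not}\ w_i : 1\le i\le n\,\}\cup\{y_0\leftarrow a_0,f\}.$$

For $0\le j\le n$, let $u_j$ be the rule $a_j\leftarrow\mathit{not}\ y_j$. Order these rules by $u_n<\dots<u_1<u_0$, and put $U_i=\{u_0,\dots,u_i\}$. We define $\mathcal P_\Psi=\langle L_n,U_n\rangle$.

For $\sigma\in\{0,1\}^n$, let $S(\sigma)$ consist of $a_0$, the atoms $a_i$ with $\sigma_i=1$, the atoms $y_i$ with $\sigma_i=0$, and the gates that are true on input $\sigma$. We define $S_\Psi=S(\sigma^*)$, where $\sigma^*_i=1$ iff $x_i$ is existential.

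**Step 1: the game.** For bit strings $\tau$ of length at most $n$, we define a play $\pi(\tau)\in\{0,1\}^n$ by backward induction. If $|\tau|=n$, then $\pi(\tau)=\tau$. If $|\tau|=i-1<n$, then

$$m(\tau)=\begin{cases}1&\text{if }w_i\text{ is true on input }\pi(\tau1),\\0&\text{otherwise,}\end{cases}\qquad \pi(\tau)=\pi(\tau\,m(\tau)).$$

If $x_i$ is existential, this gives $\varphi(\pi(\tau))=\varphi(\pi(\tau1))\vee\varphi(\pi(\tau0))$. If $x_i$ is universal, it gives the same equation with $\wedge$. Hence $\varphi(\pi(\varepsilon))$ is the truth value of $\Psi$, where $\varepsilon$ is the empty string.

Suppose that $\Psi$ is true. Then $\varphi(\pi(1))$ is true, so $m(\varepsilon)=0$. On every play starting with $0$, the gate $t$ is true and $f$ is false. Each later move is therefore $1$ exactly at the existential variables. So $\pi(\varepsilon)=\sigma^*$.

**Step 2: the intermediate programs.** For $\tau\in\{0,1\}^{i-1}$, let $C_\tau$ be the body

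$$\{\mathit{not}\ a_j:\tau_j=0\}\cup\{\mathit{not}\ \bar a_j:\tau_j=1\}.$$

Let $Z_i=\{\tau\in\{0,1\}^{i-1}:m(\tau)=0\}$. For $i=n,\dots,1$, with a new atom $e_i$, define

$$
\begin{aligned}
L_i'&=\big(L_i\setminus\{y_i\leftarrow\mathit{not}\ w_i\}\big)\cup\{y_i\leftarrow C_\tau:\tau\in Z_i\},\\
L_{i-1}&=L_i'\cup\{a_i\leftarrow\mathit{not}\ e_i\}\cup\{e_i\leftarrow C_\tau:\tau\in Z_i\}.
\end{aligned}
$$

Finally, let $L_0'=L_0\setminus\{y_0\leftarrow a_0,f\}$.

All these programs are acyclic. To see this, list $a_0,e_1,a_1,\bar a_1,\dots,e_n,a_n,\bar a_n$, then the other gates in topological order, and then the atoms $y_j$. Every body atom precedes the head of its rule.

Let $A_i=\{a_j,y_j:0\le j\le i\}$ be the set of atoms of $U_i$.

*Claim.* Let $0\le i\le n$, let $W$ be a program over $A_i$, and let $S$ be an answer set of $L_i\cup W$ or $L_i'\cup W$. Let $\sigma\in\{0,1\}^n$ record which of $a_1,\dots,a_n$ are in $S$. Then:

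- (a) a gate is in $S$ iff it is true on input $\sigma$;
- (b) $C_\tau$ holds in $S$ iff $\tau$ is a prefix of $\sigma$;
- (c) $\sigma=\pi(\sigma_1\dots\sigma_i)$.

No rule of $W$ has a gate as its head, so (a) follows from (F1) by induction on the circuit. Part (b) follows from (a). For $j>i$, the atoms $a_j$ and $e_j$ do not occur in $W$. By (F1) and (b), we have $a_j\in S$ iff $e_j\notin S$ iff $m(\sigma_1\dots\sigma_{j-1})=1$. This proves (c).

**Step 3: applying Principle IV.** We show $L_i\equiv_{A_i}L_i'$ for $1\le i\le n$. Take $W$, $S$ and $\sigma$ as in the Claim, and put $\tau=\sigma_1\dots\sigma_{i-1}$. The programs differ only in rules with head $y_i$. These have empty positive bodies, so they contribute to a reduct either the fact $y_i$ or nothing.

- If $\sigma_i=0$, both reducts contain the fact, because of $y_i\leftarrow\mathit{not}\ a_i$.
- If $\sigma_i=1$, then $\sigma=\pi(\tau1)$ by (c). The reduct of $L_i$ contains the fact iff $w_i\notin S$, which by (a) means $m(\tau)=0$. By (b), the reduct of $L_i'$ contains it iff $\tau\in Z_i$. This is the same condition.

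So the reducts have the same clauses, and $\Phi\langle L_i,U_i\rangle=\Phi\langle L_i',U_i\rangle$.

**Step 4: applying Principle V.** In $\langle L_i',U_i\rangle$, the rule $u_i$ is the least preferred user's rule, and no user's rule has head $y_i$. The skeleton is $L_i'$ together with the facts $a_0,\dots,a_i$, so it is acyclic.

The set $O$ consists of the rules $y_i\leftarrow C_\tau$. Their bodies mention only $a_j$ and $\bar a_j$ with $j<i$. In the skeleton, $a_j$ depends only on itself, and $\bar a_j$ only on itself and $a_j$. Hence $u_i$ is encodable, and the hand-encoding is $\langle L_{i-1},U_{i-1}\rangle$.

By Steps 3 and 4 for $i=n,\dots,1$, we obtain $\Phi(\mathcal P_\Psi)$ from $\Phi\langle L_0,\{u_0\}\rangle$ by deleting $e_1,\dots,e_n$ from each set.

**Step 5: the last rule.** By Step 1 and the Claim for $i=0$, an answer set of $L_0\cup W$ or $L_0'\cup W$, with $W$ over $A_0$, contains $f$ iff $\Psi$ is false.

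Suppose that $\Psi$ is false. In an answer set $S$ of $L_0\cup\{u_0\}$, (F1) would give $y_0\in S$ iff $a_0\in S$ iff $y_0\notin S$. So there is none, and $\Phi(\mathcal P_\Psi)=\emptyset$.

Suppose that $\Psi$ is true. Then $L_0\equiv_{A_0}L_0'$ by (F2), and Principle IV applies. In $\langle L_0',\{u_0\}\rangle$, the rule $u_0$ is encodable with $O=\emptyset$. The hand-encoding $L_0'\cup\{a_0\leftarrow\mathit{not}\ e_0\}$ is acyclic and has no preferences, so $\Phi$ selects its unique answer set.

This set is also the answer set of $L_0'\cup\{a_0\leftarrow\}$. By the Claim, its inputs and gates are those of $\pi(\varepsilon)=\sigma^*$. It contains $a_0$ and not $y_0$. For $i\ge1$ it contains $y_i$ iff $\sigma^*_i=0$, because $\sigma_i^*=m(\sigma^*_1\dots\sigma^*_{i-1})$. Deleting the atoms $e_i$ leaves $S_\Psi$. ∎

The proof uses the principles only for acyclic developer's programs and for user's rules of the form $a\leftarrow\mathit{not}\ y$.

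The hardness does not come from a lack of preferred answer sets. If we omit $u_0$ and $y_0\leftarrow a_0,f$, Steps 1–4 end with an acyclic program without preferences. There is then exactly one preferred answer set, and it contains $t$ iff $\Psi$ is true. Every semantics satisfying the two principles selects this same set, the outcome of backward induction along the preference order.

## 6 An Approach That Meets the Bound

We now show that Principles IV and V can be satisfied in polynomial space. The intuition is that *less preferred rules may defeat a rule only if it could still be defeated after being applied*.

### Preferred Answer Sets

**Definition 4 (Test program).** Let $\mathcal P=(P,<)$, let $S\in\mathcal{AS}(P)$, and let $r$ be blocked in $S$. The *test program* $\mathcal P[S,r]$ is obtained as follows.

- The rule $r$ is replaced by the fact $head(r)\leftarrow$.
- Each other rule $p\not<r$ is deleted if its negative body meets $S$, and loses its negative body otherwise.
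- The rules $p<r$ are unchanged.

The preferences between the remaining rules are kept.

**Definition 5 (Preferred answer set).** Let $S\in\mathcal{AS}(P)$ and $R=G_S(P)$. Then $S\in\mathcal{PAS}_C(\mathcal P)$ iff every rule $r$ blocked in $S$ satisfies at least one of the following conditions.

- **(C1)** $T_r^R$ defeats $r$.
- **(C2)** Some $S'\in\mathcal{PAS}_C(\mathcal P[S,r])$ meets $body^-(r)$.

The subscript stands for "counterfactual". The recursion terminates, since a test program has fewer rules with a nonempty negative body. If $r$ is minimal in the order, then $T_r^R=R$ and (C1) holds. In particular, $\mathcal{PAS}_C$ is a semantics, and in a layered program only the user's rules need to be checked.

**Example 2.** In both programs of Example 1, the user's rule is blocked in $\{y,z\}$ and (C1) fails. The test program has the fact $a$, and its only answer set $\{a,c\}$ does not contain $y$. So $\{y,z\}$ is rejected, and $\{a,c\}$ is the only preferred answer set of both programs.

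### Properties

**Lemma 3.** *Suppose that $\mathcal P[S,r]$ is stratified, with the answer set $S'$. If $b$ does not depend on $head(r)$ in $\mathcal P[S,r]$, then $b\in S$ iff $b\in S'$.*

*Proof.* Let $P'$ be the test program with $r$ restored. Its reduct with respect to $S$ is $P^S$, so $S\in\mathcal{AS}(P')$. Let $N$ be the set of atoms on which $b$ depends in the test program. As $head(r)\notin N$, both programs have the same rules with heads in $N$, and $N$ is closed under dependency in both. By (F4) and (F3), $S\cap N=S'\cap N$. ∎

**Proposition 2.** *If $P$ is stratified, then $\mathcal{PAS}_C(P,<)=\mathcal{AS}(P)$.*

*Proof.* We use induction on the number of rules with a nonempty negative body. Let $r$ be blocked in the answer set $S$, and let $b\in body^-(r)\cap S$. The test program is stratified, so its answer set $S'$ is preferred by the induction hypothesis. By stratification of $P$, the atom $b$ does not depend on $head(r)$. Lemma 3 gives $b\in S'$, and (C2) holds. ∎

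**Proposition 3.** *$\mathcal{PAS}_C$ satisfies Principle IV.*

*Proof.* Fix $L\equiv_A L'$. We prove the claim for all $U$ over $A$, by induction on the number of rules of $U$ with a nonempty negative body.

The programs $L\cup U$ and $L'\cup U$ have the same answer sets. Let $S$ be one of them, and let $r\in U$ be blocked. The set $T_r^R$ is determined by $U$ and $S$, so (C1) is the same for both programs. The test programs are $\langle L,U'\rangle$ and $\langle L',U'\rangle$ for the same $U'$, which has fewer nonempty negative bodies. By the induction hypothesis, (C2) is the same for both. ∎

**Proposition 4.** *$\mathcal{PAS}_C$ satisfies Principle V.*

*Proof.* We use the same induction. Let $u$ be encodable in $\mathcal P=\langle L,U\rangle$, and let $S\in\mathcal{AS}(L\cup U)$.

Suppose that $u$ is blocked in $S$. Condition (C1) fails, because $T_u^R\subseteq U$ contains no rule with head $y$. The dependency graph of $\mathcal P[S,u]$ is a subgraph of that of the skeleton, so $\mathcal P[S,u]$ has a unique answer set $S'$. Only rules of $L$ can be blocked in $S'$, so it is preferred.

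Since $a\in S'$, only a rule of $O$ can derive $y$ in $S'$. By Lemma 3, the bodies of these rules hold in $S'$ exactly when they hold in $S$. Hence $u$ violates Definition 5 iff it is wrongly blocked.

Now let $u$ not be wrongly blocked. By Lemma 2, $S^+$ is an answer set of $H(\mathcal P)$, and all its answer sets arise in this way. It remains to compare the conditions on a rule $r\in U\setminus\{u\}$. This rule is blocked in $S$ iff it is blocked in $S^+$. Suppose that it is. Since $u<r$, the set $T_r^R$ is computed from $U\setminus\{u\}$ alone, so (C1) is the same in both programs.

In $\mathcal P[S,r]$, the rules of $L\cup\{u\}$ are unchanged and the skeleton gains no edge. So $u$ is still encodable, and

$$H(\mathcal P[S,r])=H(\mathcal P)[S^+,r].$$

By the induction hypothesis, the two test programs have the same preferred answer sets up to $e$. As $e\notin body^-(r)$, condition (C2) is also the same. ∎

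By Theorem 1, $\mathcal{PAS}_C$ violates Principle I. The counterexample has three levels of rules and a stratified skeleton. With two levels, the principle can be recovered.

**Proposition 5.** *$\mathcal{PAS}_C$ satisfies Principle I on the layered programs in which the skeleton is stratified, there are no preferences inside $U$, and no rule of $U$ has an atom in both its positive and its negative body.*

*Proof.* In Principle I we must have $r_1\in U$ and $r_2\in L$. By Lemma 1, $r_1$ is blocked in $S_2$ and (C1) fails. The test program $\mathcal P[S_2,r_1]$ is stratified. We show that its answer set is $S_1$, so that (C2) fails too.

Let $p=head(r_1)$, and note that $S_1\setminus S_2\subseteq\{p\}$. The reduct of the test program with respect to $S_1$ contains the fact $p$ and the clauses of all rules of $R$. So its least model includes $S_1$. Conversely, $S_1$ satisfies the fact $p$ and the clauses coming from $L$.

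Any other clause comes from a rule $h\in U$ with $body^-(h)\cap S_2=\emptyset$. Suppose that $body^+(h)\subseteq S_1$. If $p\notin body^+(h)$, the body of $h$ holds in $S_2$, so $h\in R$. If $p\in body^+(h)$, then $p\notin body^-(h)$, so the body of $h$ holds in $S_1$. In both cases $head(h)\in S_1$. ∎

### Complexity

**Theorem 3.** *The semantics $\mathcal{PAS}_C$ satisfies Principles IV and V, and deciding $\mathcal{PAS}_C(\mathcal P)\neq\emptyset$ is PSPACE-complete. The problem is solvable in nondeterministic time $2^k|\mathcal P|^{O(1)}$, where $k$ is the number of non-minimal rules. It is in NP for each fixed bound on the length of preference chains.*

*Proof.* The principles hold by Propositions 3 and 4, and hardness follows from Theorem 2. For membership, evaluate Definition 5 recursively, enumerating the candidate sets in each call. The depth is at most $|P|$, and each call stores polynomially many bits.

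In $\mathcal P[S,r]$, only rules less preferred than $r$ have nonempty negative bodies. Nested uses of (C2) therefore follow descending chains of non-minimal rules. A certificate consists of $S$ and at most one set of atoms for each such chain, and each set is checked in polynomial time. There are at most $2^k$ chains, and at most $(k+1)^h$ if their length is bounded by $h$. ∎

The base 2 is also optimal, conditionally. The nondeterministic strong exponential time hypothesis (Carmosino et al. 2016) says that for every $\epsilon>0$ there is $c$ such that $c$-DNF tautologies in $v$ variables cannot be recognized in nondeterministic time $2^{(1-\epsilon)v}$.

**Corollary 1.** *Under this hypothesis, no semantics satisfying Principles IV and V has its existence problem in nondeterministic time $(2-\delta)^k|\mathcal P|^{O(1)}$ for any $\delta>0$.*

*Proof.* Apply Theorem 2 to the universal closure of a $c$-DNF with $v$ variables. The resulting program has size polynomial in $v$, and $k=v+2$. ∎

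## 7 Relation to Existing Approaches

All six semantics in the hierarchy of Šimko (2014) satisfy Principle I. By Theorem 1, each violates Principle IV or V, and this cannot be repaired while keeping Principle I. Condition (C1) is taken from $\mathcal{PAS}_{GNO}$, so $\mathcal{PAS}_{GNO}\subseteq\mathcal{PAS}_C$. Definition 3 formalizes the hand-encodings with which Šimko motivates preferences.

The closest predecessor of Theorem 1 that we know is due to Slota and Leite (2014). They show that rule update operators invariant under strong equivalence cannot respect both support and fact update. Their result concerns operators that change the answer sets, whereas ours concerns selection among the answer sets. Faber and Konczak (2006) characterize strong equivalence under given preference semantics. We go in the opposite direction, fixing the equivalence and letting the semantics vary.

The complexity analyses of Rintanen (1998), Brewka and Eiter (1999), and Delgrande, Schaub and Tompits (2003) concern particular semantics and give bounds within the polynomial hierarchy. Theorem 2 applies to a semantics however it is defined.

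Two of our techniques have counterparts elsewhere. The elimination in Section 5 resembles Gauss elimination for Boolean equation systems (Mader 1997), without monotonicity. Recursion on reduced instances also underlies weak admissibility in argumentation (Baumann, Brewka and Ulbricht 2020), whose standard reasoning problems are PSPACE-complete (Dvořák, Ulbricht and Woltran 2021).

## 8 An Example

We check $\mathcal{PAS}_C$ on the motivating program of Šimko (2014), reading each $\neg rec_i$ as an atom.

$$
\begin{array}{ll}
r_1:\ nice_1\leftarrow & u_1:\ \neg rec_2\leftarrow rec_1\\
r_2:\ safe_2\leftarrow & u_2:\ \neg rec_1\leftarrow rec_2\\
r_3:\ rec_1\leftarrow nice_1,\mathit{not}\ \neg rec_1\qquad & u_3:\ rec_1\leftarrow safe_1,\mathit{not}\ \neg rec_1\\
r_4:\ rec_2\leftarrow nice_2,\mathit{not}\ \neg rec_2 & u_4:\ rec_2\leftarrow safe_2,\mathit{not}\ \neg rec_2
\end{array}
$$

Every $u_j$ is preferred over every $r_i$. With $F=\{nice_1,safe_2\}$, the answer sets are $S_1=F\cup\{rec_1,\neg rec_2\}$ and $S_2=F\cup\{\neg rec_1,rec_2\}$.

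No user's rule is blocked in $S_2$, so $S_2$ is preferred. In $S_1$, the rule $u_4$ is blocked and $T_{u_4}^R=\mathcal Q(\{u_1\})=\emptyset$. The test program contains the fact $rec_2$. Thus $u_2$ applies and defeats $r_3$, and the only answer set is $S_2$. It does not contain $\neg rec_2$, so (C2) fails. Hence $S_2$ is the unique preferred answer set, as intended.

## 9 Conclusions

We have studied the semantics under which a developer may rewrite rules equivalently and a direct exception may be encoded by hand, in the sense of Principles IV and V. Each of them violates Principle I and is PSPACE-hard. On the programs of Section 5, each must follow backward induction along the preference order, so an order of evaluation reappears even if the definition mentions none.

The semantics $\mathcal{PAS}_C$ attains the lower bound, and stays in NP when preference chains are bounded. It is permissive when the developer's rules leave choices open, since one alternative in which a rule stays defeated is enough for (C2). We do not know how much more selective a semantics satisfying both principles can be. We also leave open whether Theorem 2 remains true when Principle IV is required only for unrelativized strong equivalence.
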